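\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An elementary proof of the likelihood ratio approximation\\ near singularities and boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a singularity or boundary of a null model, Mitchell, Allman and Rhodes approximate the likelihood ratio statistic by a difference of squared distances from a normal vector to two rescaled parameter spaces. Their theorem is deduced from van der Vaart's version of Chernoff's theorem, whose proof uses bracketing entropy, chaining and peeling. We give a short, self-contained proof under the same hypotheses that uses none of these. One elementary comparison inequality, applied twice, reduces the uniform estimates to computing the variance of a sum of independent vectors.
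\end{abstract}

\section{Introduction}

A likelihood ratio test needs a reference distribution, and the customary $\chi^2$ can be a poor one when the true parameter is at or near a singularity or boundary of the null model \cite{Drton}. Mitchell, Allman and Rhodes \cite{MAR} proposed a replacement that keeps the normal approximation to the data but leaves the shape of the parameter spaces intact. Their main result, Theorem~3.1 of \cite{MAR}, says that this replacement and the likelihood ratio statistic have a common limit in distribution.

The argument printed in \cite{MAR} is brief because it quotes the limit of the statistic from Theorem~16.7 of van der Vaart \cite{vdV}, and nearly all the difficulty lies in that theorem. One must show that the maximum likelihood estimators are within $O_P(n^{-1/2})$ of the truth, and that the log-likelihood is uniformly close to a quadratic on that scale. As the log-likelihood is only assumed Lipschitz in the parameter, both facts are obtained in \cite{vdV} from the theory of empirical processes.

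Here we prove the theorem from its hypotheses. Our tool is a form of Maurer's contraction inequality \cite{Maurer}, which we prove in a few lines. It replaces the centered log-likelihood by a \emph{linear} function of the parameter, after which the rate $n^{-1/2}$ comes from completing a square. Applied again, with the parameter split into a grid point and a rounding error, it gives the uniform quadratic approximation. Beyond basic facts on integration and convergence in distribution, the only result we quote in the proof is the central limit theorem for i.i.d.\ vectors.

Section~\ref{sec:def} gives the hypotheses, earlier work and two examples. The theorem is stated and proved in Section~\ref{sec:main}, using two propositions whose proofs form Appendices~\ref{app:mom} and~\ref{app:max}. Section~\ref{sec:app} checks the hypotheses for the models of \cite{MAR}, and Section~\ref{sec:disc} compares the argument with the standard one.

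\section{Definitions and examples}\label{sec:def}

Let $p_\theta$ be probability densities with respect to a measure $\nu$, indexed by an open set $\Theta\subseteq\R^k$. Fix $\theta_0\in\Theta_0\subset\widetilde\Theta\subseteq\Theta$, and let $X_1,X_2,\dots$ be i.i.d.\ with density $p_{\theta_0}$. With $\ell_n(\theta)=\sum_{i=1}^n\log p_\theta(X_i)$, the \emph{likelihood ratio statistic} for testing $\Theta_0$ against $\widetilde\Theta\smallsetminus\Theta_0$ is
\[
\Lambda_n=2\Bigl(\sup_{\widetilde\Theta}\ell_n-\sup_{\Theta_0}\ell_n\Bigr).
\]
For a function $f$ of one observation, write
\[
\E f=\E f(X_1),\qquad \norm{f}_2=(\E f^2)^{1/2},\qquad
\G_nf=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(X_i)-\E f\bigr).
\]
The Euclidean norm is $\norm{\cdot}$, the distance from a point $z$ to a set $A$ is $\norm{z-A}$, and $B_R=\{h\in\R^k:\norm h\le R\}$.

The hypotheses of the theorem, which \cite{MAR} adopts from Theorem~16.7 of \cite{vdV}, are as follows.
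\begin{enumerate}
\item[(A1)] The model is \emph{differentiable in quadratic mean} at $\theta_0$: for a measurable \emph{score} $s$ with values in $\R^k$,
\[
\int\Bigl(\sqrt{p_{\theta_0+h}}-\sqrt{p_{\theta_0}}-\tfrac12(h\cdot s)\sqrt{p_{\theta_0}}\Bigr)^2d\nu=o(\norm h^2)\qquad(h\to0).
\]
The Fisher information $\mathcal I=\E ss^T$ is non-singular.
\item[(A2)] There is a function $L$ with $\E L^2<\infty$ such that $|\log p_\theta(x)-\log p_{\theta'}(x)|\le L(x)\norm{\theta-\theta'}$ for all $\theta,\theta'$ in a neighborhood of $\theta_0$.
\item[(A3)] The maximum likelihood estimators (MLEs) over $\Theta_0$ and over $\widetilde\Theta$ converge in probability to $\theta_0$.
\item[(A4)] The sets $T_{n,0}=\sqrt n(\Theta_0-\theta_0)$ and $T_n=\sqrt n(\widetilde\Theta-\theta_0)$ converge to sets $T_0$ and $T$.
\end{enumerate}
Here $A_n\to A$ means that each point of $A$ is the limit of a sequence $a_n\in A_n$, and that each subsequential limit of any sequence $a_n\in A_n$ belongs to $A$. We need (A2) only where $p_{\theta_0}(x)>0$, and the MLEs need only exist with probability tending to one. As usual, they and $\Lambda_n$ are taken to be measurable.

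\medskip

The $\chi^2$ limit for $\Lambda_n$ is due to Wilks \cite{Wilks}, and the description of the limit by distances to cones is due to Chernoff \cite{Chernoff}. Drton \cite{Drton} showed that (A4) holds for all semialgebraic sets; see \cite{BM} for a survey of nonregular problems. Short proofs of such limit theorems are available under additional assumptions, by Taylor expansion for smooth log-likelihoods and by convexity for concave ones \cite{HP}.

Under (A1)--(A4) alone, the simplest earlier proof we know is that of \cite{vdV}. It takes the rate of the MLEs from Corollary~5.53 of that book, which sums probabilities over dyadic shells (``peeling''), and the uniform expansion from Lemma~19.31. Both rest on a maximal inequality under bracketing entropy, Lemma~19.34, which is proved by chaining with Bernstein's inequality and a truncation at each level.

\begin{example}[{\sc Models T1 and T3}]\label{ex:trees}
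Let $\widetilde\Theta=\Theta$ be the open simplex of trinomial probabilities $(p_1,p_2,p_3)$, regarded as a subset of $\R^2$. Model T1 of \cite{MAR} has $\Theta_0=\{p_1\ge p_2=p_3\}$, and model T3 is the union of the three segments obtained from this by permuting coordinates. They describe the frequencies of gene trees for three species. The center of the simplex is a boundary point of T1 and a singularity of T3.
\end{example}

\begin{example}[{\sc A non-smooth location model}]
On $\R^k$ let $p_\theta(x)$ be proportional to $(1+\norm{x-\theta})^{-k-1}$. Then (A2) holds with $L=k+1$. Dominated convergence gives (A1), with $\mathcal I$ a positive multiple of the identity by rotational symmetry. Yet $\ell_n$ is not concave, and it fails to be differentiable at every observation. A proof under (A1) and (A2) therefore cannot rely on concavity or on second derivatives.
\end{example}

\section{Approximate distributions of likelihood ratio statistics}\label{sec:main}

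If the log-likelihood were exactly quadratic, maximizing it over a set would amount to finding the distance from a point to that set. The theorem of Mitchell, Allman and Rhodes says that this calculation is asymptotically correct.

\begin{theorem}[{\cite[Theorem~3.1]{MAR}}]\label{thm:main}
Assume \textup{(A1)--(A4)}. Let $J$ be a square matrix with $J^TJ=\mathcal I$, let $Y\sim\mathcal N(\sqrt nJ\theta_0,I)$, and put
\[
W_n=\norm{Y-\sqrt nJ\Theta_0}^2-\norm{Y-\sqrt nJ\widetilde\Theta}^2 .
\]
Then $\Lambda_n$ and $W_n$ both converge in distribution to $\norm{Z-JT_0}^2-\norm{Z-JT}^2$, where $Z\sim\mathcal N(0,I)$.
\end{theorem}

The change of parameter $\theta\mapsto J(\theta-\theta_0)$ preserves the hypotheses and the laws of $\Lambda_n$ and $W_n$. In the proofs we therefore assume
\[
\theta_0=0,\qquad \mathcal I=J=I,
\]
and write $m_\theta=\log(p_\theta/p_0)$.

Two propositions are needed. The first is a standard calculation for a single observation (compare the proof of Theorem~5.39 in \cite{vdV}). It is proved in Appendix~\ref{app:mom} by dominated convergence.

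\begin{prop}\label{prop:mom}
Under \textup{(A1)} and \textup{(A2)} we have $\E s=0$ and, as $\theta\to0$,
\[
\norm{m_\theta-\theta\cdot s}_2=o(\norm\theta),\qquad
\E m_\theta=-\tfrac12\norm\theta^2+o(\norm\theta^2).
\]
\end{prop}

The second, proved in Appendix~\ref{app:max}, takes the place of empirical process theory. Call measurable functions $(f_h)_{h\in B_R}$ a \emph{$b$-Lipschitz family} if $f_0=0$ and $|f_g(x)-f_h(x)|\le b(x)\norm{g-h}$ for all $g,h\in B_R$ and all $x$ outside a fixed null set.

\begin{prop}\label{prop:max}
Let $\E b^2<\infty$ and $R>0$.
\begin{enumerate}
\item[\textup{(a)}] For every $n$ and every $b$-Lipschitz family $(f_h)_{h\in B_R}$,
\[
\E\sup_{h\in B_R}\bigl(\G_nf_h-\tfrac18\norm h^2\bigr)\le4\pi k\,\E b^2 .
\]
\item[\textup{(b)}] If $(f_{n,h})_{h\in B_R}$ is a sequence of $b$-Lipschitz families with $\norm{f_{n,h}}_2\to0$ for each $h$, then
\[
\E\sup_{h\in B_R}|\G_nf_{n,h}|\to0 .
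\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z_n=n^{-1/2}\sum_{i=1}^ns(X_i)$, which converges in distribution to $Z$ by the central limit theorem. We compare
\[
M_n(h)=\ell_n(h/\sqrt n)-\ell_n(0)\qquad\text{with}\qquad Q_n(h)=h\cdot Z_n-\tfrac12\norm h^2 .
\]
Let $A_n$ stand for either $T_{n,0}$ or $T_n$, and let $\hat h_n$ be $\sqrt n$ times the corresponding MLE. Thus $0\in A_n$, and $\hat h_n$ maximizes $M_n$ over $A_n$.

\smallskip\noindent\emph{Step 1: the rate.}
By Proposition~\ref{prop:mom}, choose $\rho>0$ so that on $B_\rho$ both (A2) and $\E m_\theta\le-\frac14\norm\theta^2$ hold. On $B_{\rho\sqrt n}$ the functions $f_{n,h}=\sqrt n\,m_{h/\sqrt n}$ form an $L$-Lipschitz family, and
\[
M_n(h)=\G_nf_{n,h}+n\E m_{h/\sqrt n}\le K_n-\tfrac18\norm h^2,
\]
where $K_n\ge0$ is the supremum of $\G_nf_{n,h}-\frac18\norm h^2$ over that ball. Proposition~\ref{prop:max}(a) gives $\E K_n\le4\pi k\,\E L^2$. By (A3), with probability tending to one $\hat h_n$ lies in the ball, and then $M_n(\hat h_n)\ge M_n(0)=0$ forces $\norm{\hat h_n}^2\le8K_n$. Hence $\hat h_n=O_P(1)$.

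\smallskip\noindent\emph{Step 2: the quadratic approximation.}
Fix $R$. For large $n$ and $h\in B_R$,
\[
M_n(h)-Q_n(h)=\G_n(f_{n,h}-h\cdot s)+\bigl(n\E m_{h/\sqrt n}+\tfrac12\norm h^2\bigr).
\]
By Proposition~\ref{prop:mom}, the last bracket tends to zero uniformly on $B_R$, and $\norm{f_{n,h}-h\cdot s}_2\to0$ for each $h$. Proposition~\ref{prop:max}(b), with $b=L+\norm s$, now gives $\sup_{B_R}|M_n-Q_n|=o_P(1)$.

\smallskip\noindent\emph{Step 3: distances.}
Note that $Q_n(h)<Q_n(0)$ when $\norm h>2\norm{Z_n}$. So if $\norm{\hat h_n}\le R$ and $2\norm{Z_n}\le R$, the suprema of $M_n$ and $Q_n$ over $A_n$ equal their suprema over $A_n\cap B_R$, and differ by at most $\sup_{B_R}|M_n-Q_n|$. Letting $n\to\infty$ and then $R\to\infty$ shows that
\[
2\sup_{A_n}M_n=2\sup_{A_n}Q_n+o_P(1)=\norm{Z_n}^2-\norm{Z_n-A_n}^2+o_P(1).
\]
Put $D_n(z)=\norm{z-T_{n,0}}^2-\norm{z-T_n}^2$. Subtracting the two cases, and taking $Y=Z$ in the definition of $W_n$, we have
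\begin{equation}\label{eq:rep}
\Lambda_n=D_n(Z_n)+o_P(1),\qquad W_n=D_n(Z).
\end{equation}

\smallskip\noindent\emph{Step 4: the limit.}
Let $A$ be the limit of $A_n$, and fix $z$. Each point of $A$ is a limit of points of $A_n$, so $\limsup\norm{z-A_n}\le\norm{z-A}$. Points $a_n\in A_n$ with $\norm{z-a_n}\le\norm{z-A_n}+1/n\le\norm z+1$ are bounded and have all their subsequential limits in $A$, so $\liminf\norm{z-A_n}\ge\norm{z-A}$. Since distance functions are $1$-Lipschitz, this convergence is uniform on bounded sets. Therefore $D_n(z)\to D(z)=\norm{z-T_0}^2-\norm{z-T}^2$ uniformly on bounded sets. By \eqref{eq:rep}, $\Lambda_n=D(Z_n)+o_P(1)$ and $W_n\to D(Z)$. As $D$ is continuous, both converge in distribution to $D(Z)$.
\end{proof}

Only Step~4 uses (A4). Without that assumption, the Arzel\`a--Ascoli theorem still gives, within any subsequence, a further one along which both distance functions converge uniformly on bounded sets. Thus (A1)--(A3) alone imply $\E\psi(\Lambda_n)-\E\psi(W_n)\to0$ for every bounded continuous $\psi$, whether or not a limit distribution exists.

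\section{Application to Models T1 and T3}\label{sec:app}

The hypotheses are quickly checked for Example~\ref{ex:trees}. The sample space is finite and the probabilities are positive and smooth in $\theta$. The information is the positive definite form $\sum_jv_j^2/p_j$ on the plane $\sum_jv_j=0$. This gives (A1) and (A2).

For (A3), let $\hat p$ be the vector of observed frequencies, and maximize the likelihood over the closure of $\Theta_0$ or $\widetilde\Theta$. A maximizer $\hat\theta$ satisfies $\mathrm{KL}(\hat p,\hat\theta)\le\mathrm{KL}(\hat p,\theta_0)$, where $\mathrm{KL}$ is the Kullback--Leibler divergence. Since $\hat p\to\theta_0$ almost surely, Pinsker's inequality gives $\hat\theta\to\theta_0$. Each parameter set is closed in the open simplex, so it eventually contains $\hat\theta$.

Finally $T=\R^2$, and near the origin $\Theta_0-\theta_0$ coincides with a line, a ray, or a union of three rays, which gives (A4). We recover the limits described in \cite{MAR}. Away from the center the limit is $\chi_1^2$. At the center it is the mixture $\frac12\chi_1^2+\frac12\chi_2^2$ for T1, and the squared distance from $Z$ to three equally spaced rays for T3.

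\section{Discussion}\label{sec:disc}

The outline of the proof, a rate followed by a quadratic approximation and a passage to distances, is that of \cite{Chernoff} and \cite{vdV}, and Step~4 is the part of Lemma~7.13 of \cite{vdV} that is needed. The simplification lies in Proposition~\ref{prop:max}. Appendix~\ref{app:max} replaces Bernstein's inequality, the chaining lemma, the bracketing numbers of Lipschitz classes, the central limit theorem for changing classes of functions, and the peeling theorem. It uses no truncation, no exponential bound and no sum over scales.

The comparison in Lemma~\ref{lem:comp} is not new. It is Theorem~3 and Lemma~7 of Maurer \cite{Maurer} merged with the usual symmetrization, and our proof follows his. That proof in turn extends the argument of Meir and Zhang \cite{MZ} for the scalar contraction inequality of Ledoux and Talagrand \cite{LT}. Localizing by subtracting a quadratic is the offset method of Liang, Rakhlin and Sridharan \cite{LRS}, which has been combined with scalar contraction in, for example, \cite{KRV}. What we have not found in earlier work is the rounding map \eqref{eq:round}, through which the same comparison also yields the uniform expansion, and the resulting proof of Theorem~\ref{thm:main}.

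Like the original, the theorem concerns a fixed true parameter and gives no error bound for a finite sample. Proposition~\ref{prop:max} does not involve likelihoods, so it is equally available for other estimation criteria that are Lipschitz in a finite-dimensional parameter.

\appendix

\section{Moments for one observation}\label{app:mom}

We prove Proposition~\ref{prop:mom}. Put $w_\theta=e^{m_\theta/2}-1$. The parts of the integral in (A1) over $\{p_0>0\}$ and $\{p_0=0\}$ give, respectively,
\begin{equation}\label{eq:dqm}
\norm{w_\theta-\tfrac12\theta\cdot s}_2=o(\norm\theta),\qquad 1-\E e^{m_\theta}=o(\norm\theta^2).
\end{equation}

It suffices to prove the two expansions along some subsequence of any given sequence of non-zero $\theta\to0$. Write $t=\norm\theta$, and pass to a subsequence on which $\theta/t$ tends to a unit vector $u$. Then $w_\theta/t\to\frac12u\cdot s$ in $L^2$. Pass to a further subsequence on which the $L^2$ errors are summable. The convergence then holds almost surely, with $|w_\theta|/t\le U$ for some square-integrable $U$. Consequently
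\[
m_\theta/t=2\log(1+w_\theta)/t\to u\cdot s\quad\text{almost surely}.
\]
Since $|m_\theta|/t\le L$, dominated convergence gives the first expansion.

The inequality $e^y-1\le ye^y$ at $y=m_\theta/2$ reads $2w_\theta-m_\theta\le m_\theta w_\theta$. Hence
\[
0\le e^{m_\theta}-1-m_\theta=w_\theta^2+2w_\theta-m_\theta\le w_\theta^2+m_\theta w_\theta\le t^2(U^2+LU).
\]
By dominated convergence again, $\E(e^{m_\theta}-1-m_\theta)/t^2\to\frac12\E(u\cdot s)^2=\frac12$. With \eqref{eq:dqm}, this is the second expansion. The two expansions imply $\theta\cdot\E s=o(\norm\theta)$, so $\E s=0$. \qed

\section{Uniform bounds by comparison}\label{app:max}

We prove the comparison inequality and then Proposition~\ref{prop:max}. Let $\gamma_1,\gamma_2,\dots$ be independent $\mathcal N(0,\frac\pi2I)$ vectors in $\R^d$, independent of the observations. The variance is chosen so that $\E|\gamma_i\cdot v|=\norm v$ for every $v\in\R^d$.

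\begin{lemma}[after Maurer \cite{Maurer}]\label{lem:comp}
For $h$ in a finite set $S$, let $f_h$ and $\phi_h$ be integrable functions of one observation, with values in $\R$ and $\R^d$ respectively, such that $|f_g-f_h|\le\norm{\phi_g-\phi_h}$ almost surely for all $g,h\in S$. Then for any real numbers $c_h$,
\[
\E\max_{h\in S}\bigl(c_h+\G_nf_h\bigr)\le
\E\max_{h\in S}\Bigl(c_h+\frac2{\sqrt n}\sum_{i=1}^n\gamma_i\cdot\phi_h(X_i)\Bigr).
\]
\end{lemma}

\begin{proof}
First let $n=1$. The function $\Psi(a)=\max_h(\frac12c_h+a_h)$ on $\R^S$ is convex, and
\begin{equation}\label{eq:pair}
\Psi(a)+\Psi(-a)=\max_{g,h}\bigl(\tfrac12(c_g+c_h)+|a_g-a_h|\bigr).
\end{equation}
Set $a_h=f_h(X_1)$ and $q_h=\gamma_1\cdot\phi_h(X_1)$, so that $|a_g-a_h|\le\E\bigl(|q_g-q_h|\bigm|X_1\bigr)$. Then
\begin{align*}
\E\max_h(c_h+a_h-\E a_h)&\le\E\Psi(a)+\Psi(-\E a)\\
&\le\E\bigl[\Psi(a)+\Psi(-a)\bigr]\\
&\le\E\bigl[\Psi(q)+\Psi(-q)\bigr]=\E\max_h(c_h+2q_h).
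\end{align*}
The first inequality splits the maximum in two, and the second is Jensen's. The third follows from \eqref{eq:pair}, since a maximum of conditional expectations is at most the conditional expectation of the maximum. The equality holds because $q$ and $-q$ have the same law.

For general $n$, replace the summands one at a time. To replace the $i$th, condition on the pairs $(X_j,\gamma_j)$ with $j\ne i$, absorb their terms into $c_h$, and apply the case just proved to $f_h/\sqrt n$ and $\phi_h/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
For a $b$-Lipschitz family, $h\mapsto\G_nf_h$ is continuous and vanishes at $0$. By monotone convergence, a bound on the expected maximum that holds for all finite sets $S$ with $0\in S\subset B_R$ therefore holds for the expected supremum over $B_R$. We will also use that for square-integrable $b$ and $d=k$,
\begin{equation}\label{eq:var}
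V_b=\frac1{\sqrt n}\sum_{i=1}^nb(X_i)\gamma_i\qquad\text{satisfies}\qquad
\E\norm{V_b}^2=\frac{\pi k}2\,\E b^2,
\end{equation}
as the summands are independent and centered.

\smallskip
(a) Apply Lemma~\ref{lem:comp} with $\phi_h(x)=b(x)h$ and $c_h=-\frac18\norm h^2$. The resulting bound is at most
\[
\E\sup_{h\in\R^k}\bigl(2V_b\cdot h-\tfrac18\norm h^2\bigr)=8\,\E\norm{V_b}^2=4\pi k\,\E b^2 .
\]

\smallskip
(b) For $\delta>0$, let $[h]$ be the point of $\delta\mathbb Z^k$ obtained by rounding each coordinate of $h$ toward zero. If $h\in B_R$, then $[h]\in B_R$ and $\norm{h-[h]}\le\delta\sqrt k$. The function $\eta_n(x)=\sup_{h\in B_R}|f_{n,h}(x)|$ thus satisfies
\[
\eta_n\le\delta\sqrt k\,b+\sum_{g\in B_R\cap\delta\mathbb Z^k}|f_{n,g}| .
\]
The sum has a fixed finite number of terms, each tending to zero in $L^2$. Since $\delta$ is arbitrary, $\norm{\eta_n}_2\to0$.

Now fix $\delta$ and define
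\begin{equation}\label{eq:round}
\phi_h(x)=\Bigl(b(x)\,(h-[h]),\ \frac{2\eta_n(x)}\delta\,[h]\Bigr)\in\R^k\times\R^k .
\end{equation}
If $[g]=[h]$, the first components of $\phi_g$ and $\phi_h$ are $b\norm{g-h}$ apart. If $[g]\ne[h]$, the second components are at least $2\eta_n$ apart. In either case $|f_{n,g}-f_{n,h}|\le\norm{\phi_g-\phi_h}$. Apply Lemma~\ref{lem:comp} with $d=2k$ and $c_h=0$, forming $V_b$ from the first $k$ coordinates of the $\gamma_i$ and $V_{\eta_n}$ from the last $k$. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\begin{align*}
\E\sup_{h\in B_R}\G_nf_{n,h}
&\le2\delta\sqrt k\,\E\norm{V_b}+\frac{4R}\delta\,\E\norm{V_{\eta_n}}\\
&\le\sqrt{2\pi k}\,\Bigl(\delta\sqrt k\,\norm b_2+\frac{2R}\delta\norm{\eta_n}_2\Bigr).
\end{align*}
Letting $n\to\infty$ and then $\delta\to0$ shows that the left side tends to zero. The same holds for $-f_{n,h}$. Both suprema are non-negative, so their sum bounds $\sup_{B_R}|\G_nf_{n,h}|$, and (b) follows.
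\end{proof}

\end{document}
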